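# A Short Proof of the Reconstruction Theorem for Generalized Depth-3 Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karnin and Shpilka showed that generalized depth-3 circuits with bounded top fan-in, over a finite field $\mathbb F$, can be reconstructed deterministically from black-box queries. We give a short proof with better parameters.

1. A $\Sigma\Pi\Sigma(k,d,\rho)$ circuit can be reconstructed, as a generalized circuit with $k$ gates, in time $\mathrm{poly}(n)\cdot|\mathbb F|^{\mathrm{poly}(k,\rho,\log d)}$.
2. A multilinear $\Sigma\Pi\Sigma(k)$ circuit can be reconstructed, as a circuit of the same kind, in time $(n+|\mathbb F|)^{\mathrm{poly}(k)}$.

The proof isolates a gate by its order of vanishing and recovers its linear factors by a linear program. It imports no rank bound, identity test, factoring algorithm or bound on locally decodable codes.

## 1 Introduction

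In the reconstruction problem we may evaluate an unknown polynomial $f$ at points of our choice. We are promised that $f$ has a circuit of a given type, and we must find a small circuit for it. Karnin and Shpilka [KS09] solved this problem for depth-3 circuits with a constant number of multiplication gates over finite fields. The purpose of this paper is to prove their theorem simply.

### 1.1 Depth-3 circuits

A *generalized depth-3 circuit*, or $\Sigma\Pi\Sigma(k,d,\rho)$ circuit, is an expression

$$f=\sum_{i=1}^{k} h_i(\tilde L_{i,1},\dots,\tilde L_{i,\rho})\prod_j L_{i,j}. \tag{1}$$

Here the $L_{i,j}$ and $\tilde L_{i,j}$ are affine functions of $x_1,\dots,x_n$, the $h_i$ are arbitrary polynomials, and each summand has degree at most $d$. When $\rho=0$ this is an ordinary $\Sigma\Pi\Sigma(k)$ circuit. Such a circuit is *multilinear* if every summand is multilinear.

### 1.2 Statement of our results

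The algorithms receive the numerical parameters as input. We assume $n,d\ge2$.

**Theorem 1.** *Let $f$ be an $n$-variate polynomial that has a $\Sigma\Pi\Sigma(k,d,\rho)$ circuit over a finite field $\mathbb F$. Given black-box access to $f$, a deterministic algorithm finds a $\Sigma\Pi\Sigma(k,d,\rho')$ circuit for $f$ over $\mathbb F$, with*
$$\rho'=k\rho+O(k^5\log d),$$
*in time $\mathrm{poly}(n)\cdot|\mathbb F|^{\mathrm{poly}(k,\rho,\log d)}$. If $|\mathbb F|\le d$, the queries come from an extension field with at most $d^2$ elements.*

This gives the main theorem of [KS09], whose running time is $\mathrm{poly}(n)\exp(\log|\mathbb F|\cdot(\log d)^{O(k^3)}\rho^{O(k)})$.

That theorem describes $\rho'$ as exceeding $\rho$ by a polylogarithmic amount. Our bound has this form under the standing assumptions of [KS09], namely constant $k$ and polylogarithmic $\rho$. For arbitrary $\rho$, the precise version of their theorem (Lemma 4.21 there) gives
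$$\rho'\le\big(k\rho+O(k^3\log d)\big)\cdot2^{O(k^3)}(\log d)^{k^2},$$
and our bound is smaller. Neither proof gives $\rho'\le\rho+\mathrm{polylog}(d)$ for unrestricted $\rho$.

A small addition to the proof yields the second theorem of [KS09], with the exponent $2^{O(k\log k)}$ reduced to $\mathrm{poly}(k)$.

**Theorem 2.** *Let $f$ be an $n$-variate polynomial that has a multilinear $\Sigma\Pi\Sigma(k)$ circuit over a finite field $\mathbb F$. Given black-box access to $f$, a deterministic algorithm finds such a circuit over $\mathbb F$ in time $(n+|\mathbb F|)^{\mathrm{poly}(k)}$. If $|\mathbb F|\le n$, the queries come from an extension field with at most $n^2$ elements.*

### 1.3 Related works

Shpilka [Shp09] treated $k=2$, and [KS09] extended his approach to every constant $k$. Later work handled large fields for $k=2$ [Sin16, Sin22], for $k=3$ [SS25], and for constant $k$ [SSV25]. The last algorithm has a much better dependence on $|\mathbb F|$ than ours. It is randomized and needs characteristic zero or large characteristic, so it does not imply Theorem 1. To our knowledge, [KS09] contains the only earlier proof of the deterministic result in all characteristics.

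The multilinear case was developed further in [BSV21, PSV24]. Peleg, Shpilka and Volk [PSV24] found a gap in the cluster uniqueness theorem that [KS09] uses for this case, and repaired it with some loss in parameters. We do not need that theorem.

Several ideas below come from earlier work.

- The outline is that of [Shp09, KS09]: merge nearby gates, restrict to few variables, remove one gate at a time, lift, and test. The exchange of coefficients in Section 4.4 and the variable-by-variable multilinearity check in Section 5 come from [KS09, Section 5.2].
- Lemma 2.3 is a real-valued form of the doubling argument of Saxena and Seshadhri [SS08, Lemma 14], which generalizes a lemma of [DS06]. Building independent subspaces in rounds, as in Lemma 3.2, also follows [SS08]. Multiplicities of linear factors were used for identity testing in [KS07].
- Recovering a set from its projections by linear programming is known in discrete tomography [FSSV97].
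- Our substitutions play the role of the rank-preserving subspaces of [KS08]. We obtain them from the powering construction of [AGHP92].

### 1.4 Our techniques

**Isolation by order of vanishing.** In [KS09] a gate is isolated by subspaces on which all other gates vanish. The remaining gates must stay far apart after each restriction, and this is the hardest part of that proof.

We ask only that one gate vanish to lower order than the others along a sequence of linear forms. We choose such sequences greedily and allow some of them to end in a tie. Two distant gates can tie only $O(\log d)$ times, so a pigeonhole argument finishes the proof. The same lemma supplies both the identity test and the uniqueness needed for lifting.

**Gluing by a linear program.** The multiplicities of the linear factors of an isolated gate are the only nonnegative solution of an explicit linear system. This one fact bounds the number of ties and replaces the recursive gluing procedure.

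Beyond elementary algebra, we use a single outside result. A system $A\nu=b$, $\nu\ge0$ with integer data can be solved, or found infeasible, in deterministic time polynomial in its bit size [Kha79].

### 1.5 Organization

Section 2 sets up notation and proves two elementary lemmas. Section 3 proves the isolation lemma. Theorems 1 and 2 are proved in Sections 4 and 5.

## 2 Preliminaries

Let $q=|\mathbb F|$, and set
$$m=\lfloor\log_2 d\rfloor+2,\qquad R=(2k)^3(m+1),\qquad D=2kR,\qquad r=k\rho+1+kD.$$

A *form* is a homogeneous linear polynomial, and $\Lambda$ is the space of forms in the variables at hand. For a subspace $W\subseteq\Lambda$, let $\mathbb F[W]$ be the algebra it generates. For nonzero $g$ and a nonzero form $\ell$, let $\mu_g(\ell)$ be the largest $e$ with $\ell^e\mid g$. Taking a basis of $W$ as variables shows the following.

- **(F1)** Every divisor of a nonzero element of $\mathbb F[W]$ lies in $\mathbb F[W]$.
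- **(F2)** A linear substitution that is injective on $W$ is injective on $\mathbb F[W]$.

We replace $f$ by its homogenization $\sum_e x_0^{d-e}f_e$, where $f_e$ is the degree-$e$ part of $f$, and we set $x_0=1$ in the final output. A query to the homogenization costs $d+1$ queries to $f$, since the values $f_e(a)$ are the coefficients of $z\mapsto f(za)$. If $q\le d$, all interpolation is done in the smallest extension with more than $d$ elements.

### 2.1 Gates and separated circuits

**Definition 2.1.** A *$W$-gate* is a nonzero homogeneous polynomial of degree $d$ of the shape $M=hP$, where $h\in\mathbb F[W]$ and $P$ is a product of forms outside $W$. By (F1), $P$ is determined up to a scalar. We call $P$ the *outer part* of $M$, and its linear factors, listed with multiplicity, the *outer factors*.

A $W$-gate is also a $Z$-gate for every $Z\supseteq W$. Two gates $M,N$ are *$Z$-similar* if they have the same outer part as $Z$-gates, that is, if $\mu_M=\mu_N$ outside $Z$.

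A *$W$-circuit* is a list of at most $2k$ $W$-gates, and it computes their sum. It is *$E$-separated* if no two of its gates are $Z$-similar for any $Z\supseteq W$ with $\dim Z/W\le E$. Equivalently, for any two of its gates $M,N$, there are $E+1$ forms, independent modulo $W$, at which $\mu_M\ne\mu_N$.

Let $W_0$ be spanned by $x_0$ and the homogeneous linear parts of all the $\tilde L_{i,j}$ in (1). Then $\dim W_0\le k\rho+1$, and $f$ has a $W_0$-circuit with at most $k$ gates.

Since $2^{m-1}>d$, every gate has the following property. It is the only reason for our choice of $m$.

> $(*)$ A subspace of dimension at most $2km+1$ contains fewer than $2^{m-1}$ of the gate's outer factors.

**Lemma 2.2 (Merging).** *Given $E$ and a $W$-circuit with $s$ gates, there is a space $Z\supseteq W$ with $\dim Z/W\le sE$ such that the nonzero sums of the $Z$-similarity classes form an $E$-separated $Z$-circuit. The space $Z$ is spanned by $W$ and some of the outer factors.*

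*Proof.* Start with $Z=W$. Suppose two gates are not $Z$-similar, but become similar when $Z$ grows by at most $E$ dimensions. Add to $Z$ the forms at which their multiplicities differ. This reduces the number of classes, so it happens at most $s$ times.

At the end, a class $\{h_iP\}$ has sum $(\sum h_i)P$. This is either zero or a $Z$-gate with the same outer part as the members of the class. Hence the nonzero sums are $E$-separated. ∎

### 2.2 Sparse functions and their projections

Subspaces are *independent* if their sum is direct. The zero subspace is allowed.

**Lemma 2.3.** *Let $U_1,\dots,U_m\subseteq\Lambda$ be independent, and let $X$ be a coset of their sum. Suppose $\mu,\nu:X\to\mathbb R_{\ge0}$ have equal sums over every coset of every $U_a$ inside $X$. If $\mu$ is nonzero at fewer than $2^{m-1}$ points, then $\mu=\nu$.*

*Proof.* We show by induction on $m$ that a nonzero function $\delta:X\to\mathbb R$, all of whose coset sums vanish, is positive at $2^{m-1}$ or more points. This is clear for $m=1$.

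For $m>1$, take $p$ with $\delta(p)\ne0$. The coset $p+U_m$ contains a second point $p'$ with $\delta(p')\ne0$. By independence, $p$ and $p'$ lie in different cosets of $U_1+\dots+U_{m-1}$. By induction, each of these two cosets contains at least $2^{m-2}$ positive points.

Finally, $\mu-\nu$ can be positive only where $\mu$ is nonzero, so it must vanish identically. ∎

## 3 The Isolation Lemma

### 3.1 Initial forms

A *flag* is a possibly empty sequence $u=(u_1,\dots,u_b)$ of independent forms. Let $U$ be its span. Given $g\ne0$, divide $g$ by the largest possible power $u_1^{e_1}$ and reduce modulo $u_1$. Do the same to the result with $u_2$, and so on. The outcome is a nonzero element $\mathrm{in}_u(g)$ of the polynomial ring $\mathbb F[\Lambda/U]$, called the *initial form* of $g$. The *order* of $g$ is $(e_1,\dots,e_b)$, and orders are compared lexicographically.

If we extend $u$ to a system of variables, then $\mathrm{in}_u(g)$ is the coefficient of the lexicographically least monomial in $u_1,\dots,u_b$ that occurs in $g$. This gives two properties.

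- **(I1)** The map $\mathrm{in}_u$ is multiplicative. It sends $g$ to $g\bmod U$ whenever that is nonzero, and it sends nonzero forms in $U$ to nonzero constants.
- **(I2)** If one summand has strictly smaller order than all the others, then the sum is nonzero and has the same initial form as that summand.

We call flags *independent over $W$* if their spans and $W$ are independent. Given several flags, we write $U_a$ and $\mathrm{in}_a$ for the span and the initial form of the $a$-th one.

**Lemma 3.1.** *Let $M$ be a $W$-gate. Take $m$ flags of length less than $2k$ that are independent over $W$, and a subspace $Y\supseteq W+U_1+\dots+U_m$. Then $\mu_M$ is the only function $\nu:\Lambda\setminus Y\to\mathbb R_{\ge0}$ satisfying*

$$\sum_{v\in\ell+U_a}\nu(v)=\mu_{\mathrm{in}_a(M)}(\ell\bmod U_a)\qquad(1\le a\le m,\ \ell\notin Y). \tag{2}$$

*Proof.* Write $M=hP$. By (I1) and (F2), $\mathrm{in}_a(M)$ is, up to a scalar, the product of $h\bmod U_a$ and the reductions of the outer factors not in $U_a$. By (F1), $\ell\bmod U_a$ does not divide $h\bmod U_a$. It divides the reduction of one of these outer factors exactly when a scalar multiple of that factor lies in $\ell+U_a$. That multiple is unique, because a coset that avoids $0$ contains no two proportional vectors. Thus $\mu_M$ satisfies (2).

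The set $\Lambda\setminus Y$ is a union of cosets of $U_1+\dots+U_m$. Each of them avoids $0$ and spans at most $2km+1$ dimensions. By $(*)$, $\mu_M$ is nonzero at fewer than $2^{m-1}$ of its points. Lemma 2.3 now gives uniqueness on each coset. ∎

### 3.2 Isolating a gate

**Lemma 3.2 (Isolation).** *Let $M_1,\dots,M_s$, with $s\ge1$, be an $R$-separated $W$-circuit computing $g$. Then $g\ne0$. Moreover, there are an index $i$ and $m+1$ flags of length less than $s$, independent over $W$, such that $\mathrm{in}_a(g)=\mathrm{in}_a(M_i)$ for each of these flags.*

*Proof.* The *survivors* of a flag are the gates of least order.

We first claim that for every $Z\supseteq W$ there is a flag of length less than $s$, with $U\cap Z=0$, that has the following property: for each $\ell\notin Z+U$, the initial forms of all survivors have the same multiplicity at $\ell\bmod U$.

Start with the empty flag. If the property fails at some $\ell$, append $\ell$ to the flag. This preserves $U\cap Z=0$. The new survivors are the old survivors with least multiplicity at $\ell$, and they form a proper nonempty subset. So the process stops after fewer than $s$ steps, proving the claim.

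Apply the claim $s^2(m+1)$ times, starting from $Z=W$ and adding the span of each new flag to $Z$. The resulting flags are independent over $W$. The final space $Y$ satisfies $\dim Y/W\le s^3(m+1)\le R$.

Suppose two gates survive together in $m$ of these flags. They then give the same system (2), so they are $Y$-similar by Lemma 3.1. This contradicts separation. Hence at most $\binom s2(m-1)$ flags have more than one survivor.

At least $s(m+1)$ flags therefore have a single survivor, and some $M_i$ is the single survivor of $m+1$ of them. Now apply (I2). ∎

**Corollary 3.3.** *If a $W$-circuit computes $0$, then there is $Z\supseteq W$ with $\dim Z/W\le D$ such that every $Z$-similarity class sums to $0$.*

*Proof.* Apply Lemma 2.2 with $E=R$. The resulting circuit is $R$-separated and computes $0$, so it is empty by Lemma 3.2. ∎

## 4 Reconstructing $\Sigma\Pi\Sigma(k,d,\rho)$ Circuits

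We first solve the problem in few variables. We then reduce the number of variables and show that the answer lifts back uniquely.

### 4.1 Listing circuits in few variables

In this subsection polynomials are given by their coefficients, and linear factors are found by trial division.

> **Algorithm 1: Listing separated circuits**
>
> **Input:** A polynomial $g$ of degree at most $d$ in $\tau$ variables, a subspace $W$, and a bound $s\le k$.
>
> **Output:** A list of $W$-circuits for $g$ with at most $s$ gates.
>
> If $g=0$, return the empty circuit. Otherwise, if $s=0$, return nothing. Otherwise, do the following for every choice of $m+1$ flags of length less than $k$ that are independent over $W$.
>
> 1. Put $Y=W+U_1+\dots+U_m$. By linear programming, find a nonnegative solution $\nu$ of (2) with $g$ in place of $M$.
> 2. Put $P=\prod\ell^{\nu(\ell)}$, taking one $\ell$ from each proportionality class in $\Lambda\setminus Y$.
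> 3. By linear algebra, find $h\in\mathbb F[Y]$ with $\mathrm{in}_{m+1}(P)\cdot(h\bmod U_{m+1})=\mathrm{in}_{m+1}(g)$.
> 4. Recurse on $(g-hP,W,s-1)$, and add the gate $hP$ to each circuit returned.
>
> Discard the choice as soon as a system is infeasible, $\nu$ is not integral, $\deg P>d$, or $hP$ is not a $W$-gate.

Let $\mathrm{List}(g,W)$ denote the output for $s=k$.

**Lemma 4.1.** *$\mathrm{List}(g,W)$ is computed in time $(qd)^{O(k^2m\tau)}$. Up to reordering, it contains every $R$-separated $W$-circuit for $g$ with at most $k$ gates.*

*Proof.* Take a nonempty such circuit, and consider the gate $M_i$ and the flags given by Lemma 3.2. By Lemma 3.1, $P$ is the outer part of $M_i$ as a $Y$-gate. So $M_i=hP$ for some $h\in\mathbb F[Y]$. Since $Y\cap U_{m+1}=0$, (I1) and (F2) show that this $h$ is the unique solution in Step 3. The other gates form an $R$-separated circuit for $g-M_i$, and induction applies.

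The recursion has depth at most $k$, and each call tries at most $q^{\tau k(m+1)}$ choices. Each choice takes time polynomial in $q^\tau$, $(d+1)^\tau$ and $m$. ∎

### 4.2 Reducing the number of variables

Set
$$t=2r+2D+3+\lceil(D+1)\log_q(2kd+1)\rceil .$$
Let $\pi$ be a linear map from forms in $x_0,\dots,x_n$ to forms in $y_1,\dots,y_t$. It acts on polynomials by substitution. We call $\pi$ *good* for a $W$-circuit if it is injective on every space spanned by $W$ and at most $D+1$ outer factors of the circuit.

A good map sends a gate $hP$ to a $\pi W$-gate with outer part $\pi P$. It keeps nonproportional outer factors nonproportional, so it preserves their multiplicities. It also preserves independence modulo $W$ of up to $D+1$ outer factors. Therefore *a good map preserves $E$-separation for every $E\le D$.*

**Lemma 4.2.** *In time $\mathrm{poly}(n,q^t)$ one can construct a family $\mathcal H$ of maps that contains a good map for every $W$-circuit with $\dim W\le2r+D$.*

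*Proof.* By exhaustive search, construct an extension $\mathbb K$ of $\mathbb F$ with $nq^t\le|\mathbb K|\le nq^{t+1}$. Fix an $\mathbb F$-linear surjection $\varphi$ from $\mathbb K$ onto the forms in $y$. Let $\mathcal H$ consist of the maps
$$\sum_j a_jx_j\ \longmapsto\ \varphi\Big(\beta\sum_j a_j\alpha^j\Big),\qquad \alpha,\beta\in\mathbb K .$$

For a fixed nonzero form, the inner sum vanishes for at most $n$ values of $\alpha$. For any other $\alpha$, a uniform $\beta$ gives a uniform image. So a random choice of $(\alpha,\beta)$ kills the form with probability at most $2q^{-t}$.

A map is good if it kills none of a set of at most $(2kd+1)^{D+1}q^{2r+2D+1}\le q^t/4$ nonzero forms. The union bound completes the proof. ∎

**Corollary 4.3 (Testing).** *Let $g$ have a $W'$-circuit with at most $k$ gates, where $\dim W'\le r$. If $\pi g=\pi f$ for all $\pi\in\mathcal H$, then $g=f$.*

*Proof.* The difference $f-g$ has a $(W_0+W')$-circuit. Lemma 2.2 turns it into an $R$-separated circuit over a space of dimension at most $2r+D$. If $f\ne g$, this circuit is nonempty. A good $\pi\in\mathcal H$ keeps it $R$-separated, so $\pi(f-g)\ne0$ by Lemma 3.2. ∎

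### 4.3 Uniqueness of the lift

Apply Lemma 2.2 with $E=D$ to the $W_0$-circuit for $f$. This gives a $D$-separated $W$-circuit $M_1,\dots,M_s$ for $f$, with $s\le k$ and $\dim W\le r$. We fix this circuit for the analysis.

For a map $\pi$ and $0\le j\le n$, let $\pi_j$ be the substitution that sends $x_j$ to $\pi(x_j)+z$ and every other $x_i$ to $\pi(x_i)$. Here $z$ is a new variable. Thus the coefficient of $z$ in $\pi_j\ell$ is the coefficient of $x_j$ in $\ell$.

**Lemma 4.4.** *Let $\pi$ be good for $M_1,\dots,M_s$, and put $W^+=\pi W+\mathbb Fz$. Then $(\pi_jM_i)_i$ is an $R$-separated $W^+$-circuit. It is the only $W^+$-circuit for $\pi_jf$ that becomes $(\pi M_i)_i$ at $z=0$.*

*Proof.* Each $\pi_jM_i$ is a $W^+$-gate, since $\pi_jW\subseteq W^+$ and $\pi M_i\ne0$.

Consider two $W^+$-gates that become $\pm\pi M_i$ and $\pm\pi M_{i'}$ at $z=0$, where $i\ne i'$. We claim that they are not $Z$-similar for any $Z\supseteq W^+$ with $\dim Z/W^+\le D$. Otherwise, write them as $hP$ and $h'P$ with $h,h'\in\mathbb F[Z]$, and set $z=0$. Then $\pi M_i$ and $\pi M_{i'}$ are similar over $Z|_{z=0}$, which contains $\pi W$ with codimension at most $D$. This is impossible because $\pi$ preserves $D$-separation. The claim proves the first assertion.

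Now let $(N_i)_i$ be any $W^+$-circuit for $\pi_jf$ with $N_i|_{z=0}=\pi M_i$. The $2s$ gates $\pi_jM_i$ and $-N_i$ sum to zero. Corollary 3.3 divides them into classes of sum zero, and by the claim each class involves only one index $i$. Gates are nonzero, so $N_i=\pi_jM_i$ for all $i$. ∎

### 4.4 The reconstruction algorithm

The polynomials $\pi f$ and $\pi_jf$ have at most $t+1$ variables. We obtain their coefficients by interpolating from the black box.

> **Algorithm 2: Learning a $\Sigma\Pi\Sigma(k,d,\rho)$ circuit**
>
> **Input:** $n,k,d,\rho$ and a black box for $f$.
>
> **Output:** A circuit for $f$.
>
> Branch over all $\pi\in\mathcal H$, all tuples $\bar w$ of at most $r$ independent forms in $y$, and all circuits $(G_i)_i$ in $\mathrm{List}(\pi f,\bar W)$, where $\bar W=\mathrm{span}(\bar w)$. Abandon a branch if one of its searches fails.
>
> 1. Write $G_i=H_i(\bar w)\prod_b\lambda_{ib}$, where the $\lambda_{ib}$ are forms outside $\bar W$.
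> 2. For each $j$, find a circuit in $\mathrm{List}(\pi_jf,\bar W+\mathbb Fz)$, and an ordering $(G_{ij})_i$ of its gates, that becomes $(G_i)_i$ at $z=0$.
> 3. For each $i,b,j$, find $\gamma_{ibj}\in\mathbb F$ such that $\lambda_{ib}+\gamma_{ibj}z$ divides $G_{ij}$. Then, for each $j$, search for $c_j\in\mathbb F^{\dim\bar W}$ such that
> $$G_{ij}=H_i(\bar w+c_jz)\prod_b(\lambda_{ib}+\gamma_{ibj}z)\quad\text{for all }i. \tag{3}$$
> 4. Form the circuit
> $$C=\sum_iH_i\Big(\sum_{j=0}^n c_jx_j\Big)\prod_b\Big(\sum_{j=0}^n\gamma_{ibj}x_j\Big). \tag{4}$$
> If $\pi'C=\pi'f$ for every $\pi'\in\mathcal H$, output $C|_{x_0=1}$ and stop.

*Proof of Theorem 1.* The nonzero summands in (4) are gates over a common space of dimension at most $r$. By Corollary 4.3, any output is therefore correct. It is a $\Sigma\Pi\Sigma(k,d,r)$ circuit over $\mathbb F$, and $r=k\rho+O(k^5\log d)$.

We show that some branch succeeds. Let $\pi\in\mathcal H$ be good for $M_1,\dots,M_s$, let $w$ be a basis of $W$, and take $\bar w=\pi w$. By Lemma 4.1, after renumbering the gates, some branch has $G_i=\pi M_i$ for all $i$.

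Order and rescale the outer factors $\ell_{ib}$ of $M_i$ so that $\pi\ell_{ib}=\lambda_{ib}$. By (F2),
$$M_i=H_i(w)\prod_b\ell_{ib}.$$
By Lemmas 4.1 and 4.4, Step 2 succeeds and finds $G_{ij}=\pi_jM_i$. Write $w=\sum_jc_j^*x_j$ and $\ell_{ib}=\sum_j\gamma^*_{ibj}x_j$. The starred coefficients satisfy (3).

*Step 3 finds the true scalars.* Suppose $\lambda_{ib}+\gamma z$ divides $G_{ij}$. This form lies outside $W^+$, so by (F1) it equals $a(\lambda_{ib'}+\gamma^*_{ib'j}z)$ for some $b'$ and some scalar $a$. Then $\lambda_{ib}=a\lambda_{ib'}$. Since $\pi$ is good, $\ell_{ib}=a\ell_{ib'}$, and so $\gamma=\gamma^*_{ibj}$. In particular, the search for $c_j$ succeeds.

*Any vectors $c_j$ found in Step 3 will do.* Equation (3) gives $H_i(\bar w+c_jz)=H_i(\bar w+c_j^*z)$. The entries of $\bar w$, together with $z$, are independent. Hence
$$H_i(v+c_jz)=H_i(v+c_j^*z)$$
is an identity in indeterminates $v,z$. Using it with $z=x_j$, we may replace $c_j^*$ by $c_j$ in $H_i(\sum_jc_j^*x_j)$, one index at a time, without changing the polynomial. So the $i$-th summand of (4) is $M_i$, and $C$ passes the test.

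*Running time.* There are $\mathrm{poly}(n,q^t)$ maps $\pi$ and at most $q^{tr}$ tuples $\bar w$. Since $r\le t$ and $k^2m\le t$, Lemma 4.1 bounds the size and cost of each list by $(qd)^{O(t^2)}$. All other searches, interpolations and tests take time $\mathrm{poly}(n)(qd)^{O(t)}$ per branch. The total is $\mathrm{poly}(n)(qd)^{O(t^2)}$. As $t=\mathrm{poly}(k,\rho,\log d)$ and $d\le q^{\log_2d}$, this is the claimed bound. ∎

## 5 Reconstructing Multilinear $\Sigma\Pi\Sigma(k)$ Circuits

We use Algorithm 2 with a smaller value of $m$, and we split each merged gate back into products.

*Proof of Theorem 2.* Call the given field $\mathbb F_0$, and let $\mathbb F$ be its smallest extension with $q>n$ elements. Take $d=n$, $\rho=0$ and $W_0=\mathbb Fx_0$. Redefine $m$ as the least positive integer with $2^{m-1}>2km+1$, and define $R,D,r,t$ by the same formulas as before. All of these are now $\mathrm{poly}(k)$.

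**Property $(*)$ still holds where it is used.** Call a gate *spread* if every sublist of at most $2km+2$ of its outer factors is linearly independent. A spread gate satisfies $(*)$. We note four facts.

- A homogenized multilinear product is spread, because its outer factors involve disjoint nonempty subsets of $x_1,\dots,x_n$.
- Enlarging $W$ and merging preserve spreadness, because each new outer part divides an old one.
- Good maps preserve spreadness, because $2km+2\le D+1$.
- A $W^+$-gate that becomes a spread $\pi W$-gate at $z=0$ is spread, because its outer factors become those of the latter gate.

These facts cover the circuits that must appear in the lists, both circuits in Lemma 4.4, and Corollary 4.3 for multilinear candidates. So the analysis of Section 4 remains valid, provided we test only multilinear candidates.

**Splitting the gates.** Let $T_l$ denote the original homogenized products, of which there are at most $k$. By Lemma 2.2, $W$ has a basis $w$ with coefficients in $\mathbb F_0$, and each $M_i$ is the sum of a class $\{T_l:l\in I_i\}$. In the successful branch with $\bar w=\pi w$, we therefore have
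$$T_l=Q_l(w)\prod_b\ell_{ib}\quad(l\in I_i),\qquad H_i=\sum_{l\in I_i}Q_l ,$$
where each $Q_l$ is a scalar times a product of forms in $\dim W$ variables.

The pairwise nonproportional factors of $T_l$, including $x_0$, are independent. So $Q_l$ has at most $r$ such factors, each of multiplicity at most $n$. This leaves only $(qn)^{O(r^2)}$ possibilities for $Q_l$.

We make three changes to Algorithm 2.

1. After Step 1, also branch over all disjoint sets $I_i\subseteq\{1,\dots,k\}$ and all products $Q_l$ of this kind with $H_i=\sum_{l\in I_i}Q_l$.
2. In Step 3, require $c_j$ to have entries in $\mathbb F_0$. For $j\ge1$, also require each product
$$Q_l(\bar w+c_jz)\prod_b(\lambda_{ib}+\gamma_{ibj}z)\qquad(l\in I_i) \tag{5}$$
to have degree at most one in $z$.
3. In Step 4, expand each $H_i$ as $\sum_lQ_l$, so that (4) becomes a sum of at most $k$ products of forms. Scale each factor to have first nonzero coefficient $1$, collecting the scalars in front of its product. Keep the candidate only if it is then defined over $\mathbb F_0$.

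The coefficient of $x_j$ in a factor of the candidate, before scaling, is the coefficient of $z$ in the matching factor of (5). So for $j\ge1$, the variable $x_j$ occurs in at most one factor of each product. Every tested candidate is thus multilinear in $x_1,\dots,x_n$.

In the successful branch, with the true $I_i$ and $Q_l$, the vectors $c_j^*$ meet the new requirements. Hence Step 3 succeeds, and the candidate computes $f$ as before. Each of its products is obtained from a product $T_l$ over $\mathbb F_0$ by replacing the $\mathbb F_0$-forms $w$ inside $Q_l$ with the $\mathbb F_0$-forms $\sum_jc_jx_j$. So it is defined over $\mathbb F_0$ and is kept.

The running time is $(qn)^{\mathrm{poly}(k)}$. Since $q\le\max(|\mathbb F_0|,n^2)$, this is $(n+|\mathbb F_0|)^{\mathrm{poly}(k)}$. ∎
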